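\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{Thm}{Theorem}
\newtheorem{Prop}{Proposition}
\newtheorem{Cor}{Corollary}
\newtheorem{Ass}{Assumption}
\newtheorem{Lem}{Lemma}
\newtheorem{Def}{Definition}
\newcommand{\G}{\mathcal{G}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\title{Telling regulation from hidden confounding\\ in dynamic genetic networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Unobserved regulators can make one gene predict another on which it has no effect. We show that in a dynamic Bayesian network the two situations can be told apart from the time series of the two genes alone, provided the hidden variables have invertible dynamics. We define a functional of the observed law which vanishes whenever no directed path leads from the first gene to the second. When the only such path is an edge, it equals the strength of that edge given all variables, hidden ones included. The number of hidden variables is arbitrary and unknown, feedback is allowed, and no faithfulness, parametric form or proxy condition is assumed. We then prove that invertibility is automatic for sparse networks that move slowly. Suppose that each hidden gene has at most $d$ hidden parents and changes state with probability at most $h$ per step. If $h\le 1/(6d+4)$, confounding cannot imitate regulation, however weak the regulation and however large the network. If $h\ge 144/d$, it can do so exactly. Finally we give an estimator from one trajectory whose sample size does not depend on the number of hidden genes and which needs no mixing.
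\end{abstract}

\section*{Introduction}

A time course experiment never records everything that acts on the genes it follows. Protein activities, metabolites and unmonitored transcripts all drive expression. When one of them acts on two genes with different delays, the first gene predicts the second without regulating it. This difficulty has been attached to causal inference from time series since Granger \cite{Granger}. We ask when the data can decide between ``gene $j$ acts on gene $i$'' and ``something unseen acts on both''.

\paragraph{Low order independencies}
L\`ebre \cite{Lebre} proposed to infer a Dynamic Bayesian Network (DBN) by examining very few genes at a time. Her graph $\G^{(q)}$ keeps an edge from $X^j_{t-1}$ to $X^i_t$ if no set of $q$ other genes at time $t-1$ makes these two variables independent. It equals the true graph when the law is faithful, all regulators are measured, and $q$ is at least the number of parents. Otherwise it may contain spurious edges, even out of a gene that regulates nothing. A regulator that is not measured and a regulator that is left out of the conditioning set cause the same problem: each is hidden from the test.

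Conditional independence cannot solve this problem. Constraint-based methods for time series with latent variables \cite{Entner,Malinsky,Gerhardus} assume faithfulness and return a Markov equivalence class. If one hidden gene with memory regulates both $i$ and $j$, then all values of the two genes are $d$-connected through the hidden chain, whatever observed values we condition on. This is so with or without an edge $j\to i$.

\paragraph{Hidden variables}
Results that go further restrict the hidden part. For linear autoregressions, Jalali and Sanghavi \cite{Jalali} assume few latent series. Geiger et al.\ \cite{Geiger} assume no more hidden than observed components, together with non-Gaussian noise or no feedback to the hidden part. Chamberlain \cite{Chamberlain} identifies an odds ratio under a confounder that is constant in time. Hidden Markov models with a known number of states are identifiable for generic parameters \cite{Allman}. Proximal methods \cite{Miao} need proxies that are as rich as the confounder.

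The closest result is that of Hu and Shum \cite{HuShum}, who build on \cite{Carroll} and allow a Markovian hidden state. They multiply four observed operators, two of them inverted, and diagonalize the product. We borrow this four-term product. Inverting observed operators, however, requires a completeness condition. In the finite case it means that there are no more hidden states than observed ones, whereas two binary genes have four states and $m$ hidden genes have at least $2^m$.

Another approach uses short patterns of events in Glauber dynamics \cite{BGS,GMM1,GMM2}. Gaitonde, Moitra and Mossel \cite{GMM1} recover in this way the edges among the observed sites of a Markov random field, when update attempts are visible. These arguments treat the motion of the other variables as an error term, so the time window must shrink with the strength of the edge. From them we borrow the idea of obtaining a square by repeating a pattern.

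\paragraph{Persistence}
We cancel the motion of the hidden variables exactly. The probability that the observed genes go $k$ times round a fixed cycle of states satisfies a linear recurrence in $k$. If the hidden dynamics is invertible, this recurrence can be run backwards to $k=-1$. This gives access to inverses of the \emph{hidden} operators, whatever their dimension, and no completeness condition is needed. We then show that a sparse network of slowly changing genes is always invertible. The permitted rate of change is of order one over the number of parents and does not depend on the size of the network. Up to a constant factor, this rate is the threshold at which confounding becomes able to imitate regulation.

Section \ref{sec:model} gives the model and the invertibility theorem. Section \ref{sec:ident} contains the identification theorem, the threshold, and the consequences for low order graphs. Section \ref{sec:proc} gives an inference procedure. The proofs not given in the text are in the Appendix.

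\begin{table}[h]
\caption{Notations}
\centering
\begin{tabular}{|ll|}
\hline
$O$, $H$ & observed genes, hidden genes\\
$a,b,c$; $z$ & states of the observed genes; state of the hidden genes\\
$\theta_k$, $\G$ & transition table of gene $k$, regulation graph\\
$M_a$ & transition matrix of the hidden genes in observed state $a$\\
$\gamma_{ij}$ & strength of the edge $j\to i$, given all variables\\
$\Theta_{ij}$ & score computed from the observed law\\
\hline
\end{tabular}
\end{table}

\section{A DBN with hidden genes}\label{sec:model}

\subsection{Background}

We consider a finite set of genes $O\cup H$, of which only those in $O$ are observed. A hidden ``gene'' may be any unobserved variable. Each gene takes values in its own finite set, which contains the letters $0$ and $1$. The state at time $t\ge1$ is $X_t=(X^O_t,X^H_t)$, and the law of $X_1$ is arbitrary. The \emph{observed law} is the law of $(X^O_t)_{t\ge1}$. The first assumption gathers the two assumptions of \cite{Lebre} and homogeneity in time.

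\begin{Ass}\label{ass:dbn}
There are tables $\theta_k$ such that
$\PP(X_{t+1}=x'\mid X_1,\dots,X_t)=\prod_k\theta_k(x'_k\mid X_t)$.
\end{Ass}

\begin{Ass}\label{ass:pos}
The tables of the observed genes are strictly positive.
\end{Ass}

For $j\neq i$, the graph $\G$ has an edge $j\to i$, and $j$ is a \emph{parent} of $i$, if $\theta_i(\cdot\mid x)$ depends on $x_j$. A gene may always depend on its own previous value; we do not draw this dependence. The graph may have cycles. A \emph{hidden path} from $j$ to $i$ is a directed path of length at least two whose interior vertices are all hidden. Thus a hidden path is a real, indirect regulation. A hidden common ancestor does not create one.

\begin{Def}[Strength of an edge]
Let $i\ne j$ be observed. A \emph{contrast} is a triple $(a,b,c)$ of observed states such that $b$ differs from $a$ exactly at gene $j$, and $c$ differs from $a$ exactly at gene $i$. Its odds ratio in hidden state $z$ is
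\[
\rho_{abc}(z)=\frac{\theta_i(c_i\mid b,z)\,/\,\theta_i(a_i\mid b,z)}{\theta_i(c_i\mid a,z)\,/\,\theta_i(a_i\mid a,z)} .
\]
With $\nu_a(z)=\PP(X_1=(a,z))$, we put
$\gamma_{ij}=\sum_{(a,b,c)}\sum_z\nu_a(z)\,(\rho_{abc}(z)-1)^2$.
\end{Def}

The ratio measures how changing gene $j$ alone changes the odds that gene $i$ moves to $c_i$ rather than staying put. All these ratios equal $1$ if and only if $\theta_i$ does not depend on $x_j$. So $\gamma_{ij}=0$ when there is no edge, and $\gamma_{ij}>0$ when there is an edge and $X_1$ has full support. Effects of opposite sign in different hidden states do not cancel.

\subsection{Invertible hidden dynamics}

For an observed state $a$, let $M_a(z,z')=\prod_{k\in H}\theta_k(z'_k\mid a,z)$. If $H$ is empty, $M_a$ is the number $1$.

\begin{Ass}\label{ass:inv}
Every matrix $M_a$ is invertible.
\end{Ass}

This assumption does not involve the way hidden genes act on observed ones. It holds, for example, when the confounder is an autonomous finite Markov chain in continuous time, read at the observation times and regarded as one hidden gene. Indeed $M_a$ is then a matrix exponential, whatever the sampling interval. It also holds when a sparse hidden network is sampled often enough.

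\begin{Def}[Persistence]
Let $d\ge1$ and $0<h\le 1$. The hidden genes are \emph{$(d,h)$-persistent} if each of them has at most $d$ hidden parents and satisfies $\theta_k(x_k\mid x)\ge1-h$ for all $x$.
\end{Def}

\begin{Thm}[Persistence implies invertibility]\label{thm:inv}
If the hidden genes are $(d,h)$-persistent and $h\le1/(6d+4)$, then Assumption \ref{ass:inv} holds.
\end{Thm}

There is no condition on the number of hidden genes, on their alphabets, or on the number of targets of a gene. In a large network many genes change at every step, so $M_a$ is far from the identity and is not diagonally dominant.

\paragraph{The case of an AR(1) process}
The role of invertibility is easiest to see in the Gaussian model of \cite{Lebre}. Let $X_{t+1}=AX_t+\epsilon_{t+1}$ be stationary, with independent Gaussian innovations of covariance $\Sigma=\mathrm{diag}(\sigma_k^2)$, $\sigma_k>0$.

\begin{Prop}\label{prop:ar}
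Among such models with $A$ and $A_{HH}$ invertible, and with any number of hidden coordinates, the observed law determines
\[
\Sigma_{OO}^{-1}\big(A_{OO}-A_{OH}A_{HH}^{-1}A_{HO}\big).
\]
If $i\neq j$ and there is no hidden path from $j$ to $i$, the $(i,j)$ entry of this matrix is $a_{ij}/\sigma_i^2$.
\end{Prop}

To see this, let $\Gamma$ be the covariance of $X_t$ and $C(\tau)=\mathrm{Cov}(X_{t+\tau},X_t)$. Then $C(\tau)=A^\tau\Gamma$ for $\tau\ge0$, $C(-1)=\Gamma A^\top$, and $\Gamma=A\Gamma A^\top+\Sigma$. By the Cayley--Hamilton theorem, some polynomial $\varphi(s)=\sum\varphi_\tau s^\tau$ satisfies $\varphi(A)=A^{-1}$. Hence
\[
\sum_{\tau\ge0}\varphi_\tau C(\tau)-C(-1)=A^{-1}\Sigma .
\]
Given two models, one polynomial serves for both: take the direct sum of their matrices. So models with the same observed law have the same block $(A^{-1}\Sigma)_{OO}$. The inverse of this block is the matrix in the statement. The last assertion holds because $A_{HH}^{-1}$ is a polynomial in $A_{HH}$.

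\section{Identifying regulation from the observed law}\label{sec:ident}

\subsection{Definition of the score}

We return to finite alphabets and arbitrary tables. For observed states $a,a'$, let $D_{aa'}$ be the diagonal matrix with entries $\prod_{k\in O}\theta_k(a'_k\mid a,z)$, and let $T_{aa'}=D_{aa'}M_a$. As for any function of a Markov chain \cite{Blackwell},
\begin{equation}\label{eq:walk}
\PP(X^O_1=a_0,\dots,X^O_{m+1}=a_m)=\nu_{a_0}T_{a_0a_1}\cdots T_{a_{m-1}a_m}\one ,
\end{equation}
where $\nu_a$ is a row vector and $\one$ is the column of ones. To a contrast $(a,b,c)$ we attach four cycles through $a$:
\[
L_0=T_{aa},\qquad L_1=T_{ab}T_{ba},\qquad L_2=T_{ab}T_{bc}T_{ca},\qquad L_3=T_{ac}T_{ca}.
\]
Under Assumptions \ref{ass:pos} and \ref{ass:inv}, all these matrices are invertible.

\begin{Def}[Score]
We set
\[
R_{abc}=L_0L_1^{-1}L_2L_3^{-1}=T_{aa}T_{ba}^{-1}T_{bc}T_{ac}^{-1},
\qquad
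\Theta_{ij}=\sum_{(a,b,c)}\nu_a(R_{abc}-I)^2\one .
\]
\end{Def}

\subsection{Regulation without faithfulness}

\begin{Thm}[Identification]\label{thm:main}
Consider networks satisfying Assumptions \ref{ass:dbn}--\ref{ass:inv}, and observed genes $i\ne j$.
\begin{enumerate}
\item[(i)] Two networks with the same observed law have the same score $\Theta_{ij}$, and the same numbers $\nu_aR_{abc}^m\one$ for all $m\ge0$. Their hidden parts may differ in size, alphabets and graph.
\item[(ii)] If there is no hidden path from $j$ to $i$, then
\[
\Theta_{ij}=\gamma_{ij}\qquad\text{and}\qquad \nu_aR_{abc}^m\one=\sum_z\nu_a(z)\rho_{abc}(z)^m\quad(m\ge0).
\]
\item[(iii)] Fix the alphabets and a graph that has an edge or a hidden path from $j$ to $i$. Let $X_1$ have either a fixed law of full support or the stationary law. Then $\Theta_{ij}\ne0$ for Lebesgue almost all tables on this graph.
\end{enumerate}
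\end{Thm}

By (ii), a nonzero score proves that a directed path leads from $j$ to $i$. This holds for every value of the parameters. By (iii), for almost all parameters the scores give exactly the directed edges of the graph obtained by projecting out the hidden genes. The moments in (ii) determine the whole distribution of the odds ratio over the hidden states. So in that case the observed law also tells how often $j$ acts as an activator and how often as a repressor.

\begin{Cor}\label{cor:upstream}
Under Assumptions \ref{ass:dbn}--\ref{ass:inv}, suppose that $X_1$ has full support and that no hidden path joins two distinct observed genes. Then, for all values of the parameters, the edges of $\G$ between observed genes are exactly the pairs $j\to i$ with $\Theta_{ij}>0$.
\end{Cor}

This covers any observed network, with or without cycles, driven by any number of upstream hidden regulators.

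\subsection{A threshold for imitation}

Let $O=\{i,j\}$. Call a network \emph{regulated} if $X_1$ has full support and the edge $j\to i$ is the only directed path from $j$ to $i$. Call it \emph{unregulated} if it has no directed path from $j$ to $i$.

\begin{Thm}[Threshold]\label{thm:threshold}
Consider all networks that satisfy Assumptions \ref{ass:dbn} and \ref{ass:pos} and whose hidden genes are $(d,h)$-persistent.
\begin{enumerate}
\item[(i)] If $h\le1/(6d+4)$, no regulated network has the same observed law as an unregulated one.
\item[(ii)] If $h\ge144/d$, some regulated network has the same observed law as an unregulated one. Both can be taken binary and stationary. The first has no hidden gene, and in the second $j$ has no target at all.
\end{enumerate}
\end{Thm}

Part (i) follows from Theorems \ref{thm:inv} and \ref{thm:main}, since the score is positive in a regulated network and zero in an unregulated one. For part (ii), we show that a block of about $1/h$ slow genes can simulate one fast gene exactly. The relevant quantity is therefore $dh$, which bounds the expected number of hidden parents of a hidden gene that change between two measurements.

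\subsection{Low order graphs}

Suppose now that all $p$ genes are measured but, as in \cite{Lebre}, we examine only $q+2$ of them at a time. For a set $Q$ of genes other than $i$ and $j$, let $\Theta_{ij\mid Q}$ be the score obtained with $O=\{i,j\}\cup Q$.

\begin{Def}
For $0\le q\le p-2$, the graph $\HH^{(q)}$ has an edge $j\to i$ if $\Theta_{ij\mid Q}\ne0$ for every such $Q$ of size $q$.
\end{Def}

\begin{Cor}\label{cor:order}
Suppose that all tables are positive and $X_1$ has full support. Suppose also that every gene has at most $d$ parents and changes with probability at most $1/(6d+4)$.
\begin{enumerate}
\item[(i)] If $j\to i$ is not in $\G$, and at most $q$ internally disjoint directed paths lead from $j$ to $i$, then $j\to i$ is not in $\HH^{(q)}$. For almost all tables, every other pair is in $\HH^{(q)}$.
\item[(ii)] If $\G$ is acyclic, then $\HH^{(0)}$ and $\G$ have the same transitive closure, for all tables.
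\end{enumerate}
\end{Cor}

Indeed, Theorem \ref{thm:inv} applies to every choice of $O$. For a non-edge, Menger's theorem says that some $Q$ of size $q$ meets all directed paths from $j$ to $i$ exactly when at most $q$ of them are internally disjoint. So (i) follows from Theorem \ref{thm:main}. For (ii), $\HH^{(0)}$ is contained in the transitive closure of $\G$. It also contains every edge of $\G$ that has no parallel path, and in an acyclic graph these edges generate the closure.

Thus the order needed to remove a false edge depends only on the indirect regulations from $j$ to $i$. Common regulators need not be conditioned on.

\section{A procedure for one trajectory}\label{sec:proc}

Invertibility alone cannot give a uniform sample size, because a singular matrix is a limit of invertible ones. Persistence does give one. We treat two binary genes, $O=\{i,j\}$, with all other genes hidden.

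\begin{Ass}\label{ass:est}
Genes $i$ and $j$ have at most $d$ parents each. In every state, each of them switches with a probability in $[\eta g,g]$, where $0<\eta\le1$ and $0<g\le1/4$ are known. We put $\kappa=\eta^2/3$.
\end{Ass}

\subsection{The statistic}

Here $a$ determines the contrast $(a,b,c)$. We replace each inverse in $R_{abc}$ by a truncated series:
\[
\varphi_K(s)=\sum_{m=0}^{K-1}(1-s)^m,\qquad
R_{a,K}=g^{-4}\,L_0\,\varphi_K(L_1/g^2)\,L_2\,\varphi_K(L_3/g^2).
\]
Expanding $(R_{a,K}-I)^2$ formally gives a linear combination of products $T_{a_0a_1}\cdots T_{a_{m-1}a_m}$ along closed walks $w=(a_0,\dots,a_m)$ from $a$, with $m\le8K$. The coefficient $\alpha_w$ of a walk depends only on $K$ and $g$.

\begin{center}
\fbox{\begin{minipage}{0.92\textwidth}
\textbf{Step 1.} Cut a trajectory of length $n=8KN+1$ into $N$ windows, starting at the times $t_r=1+8K(r-1)$.

\textbf{Step 2.} For each $r$, let $\xi_r$ be the sum of $\alpha_w$ over the walks $w$ that the pair $(X^i,X^j)$ follows from time $t_r$.

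\textbf{Step 3.} Return $\hat\Theta_{ij}=N^{-1}\sum_r\xi_r$.
\end{minipage}}
\end{center}

Since we assume no stationarity, the target is the strength of the edge along the observed trajectory,
\[
\bar\gamma_{ij}=\frac1N\sum_{r=1}^N\big(\rho(X_{t_r})-1\big)^2,\qquad \rho(a,z)=\rho_{abc}(z).
\]
It is zero when there is no edge $j\to i$.

\begin{Thm}[Estimation]\label{thm:est}
Let $\eps,\delta\in(0,1)$ and $K=\lceil\kappa^{-1}\log(48\kappa^{-5}/\eps)\rceil$. Under Assumptions \ref{ass:dbn} and \ref{ass:est}, suppose that the hidden genes are $(d,h)$-persistent and that
\[
h\le\frac1{110\,dK},\qquad N\ge8\,g^{-22K}\eps^{-2}\log(2/\delta).
\]
Then, from any initial law and with probability at least $1-\delta$,
\[
|\hat\Theta_{ij}-\bar\gamma_{ij}|\le
\begin{cases}
\eps&\text{if there is no hidden path from $j$ to $i$,}\\
\eps':=\eps+512\,\kappa^{-4}Kdh&\text{in every case.}
\end{cases}
\]
\end{Thm}

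For fixed $\eta$ and $g$, the length $n$ is polynomial in $1/\eps$. It depends neither on $d$ nor on the number of hidden genes. The required $h$ is of order $1/(d\log(1/\eps))$ for small $\eps$. In other words, the bias due to confounding can be made exponentially small in $1/(dh)$.

\subsection{Choice of the threshold and complexity}

Suppose that $p$ genes are measured, all satisfying Assumption \ref{ass:est} with $g\le h$. Suppose that every unmeasured gene also has at most $d$ parents and changes with probability at most $h\le 1/(110dK)$. We apply Theorem \ref{thm:est} to each pair, with $\delta/p^2$ in place of $\delta$. With probability at least $1-\delta$, both of the following hold.
\begin{itemize}
\item If we report $j\to i$ when $\hat\Theta_{ij}>\eps$, every reported pair is joined by a directed path. Every edge with no parallel path and with $\bar\gamma_{ij}>2\eps$ is reported.
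\item If we report $j\to i$ when $\hat\Theta_{ij}>\eps'$, every reported pair is an edge. Every edge with $\bar\gamma_{ij}>2\eps'$ is reported.
\end{itemize}
For fixed $\eta,g,\eps$, this takes $n=O(\log(p/\delta))$ time points. Each window involves $O(K^4)$ walks, so the cost is $O(np^2)$.

\section{Discussion and conclusion}

Hidden variables can imitate a regulation exactly only if some matrix $M_a$ is singular, that is, only if two different distributions of the hidden state become identical after one step. A sparse network cannot do this when $dh$ is below a constant, whatever its size. In that regime the law of two genes contains a proof of regulation that conditional independence does not provide.

The results have three limits. First, they rely on Assumption \ref{ass:dbn}: the observed genes follow the DBN at the sampling times and are measured without error. Second, when a hidden path is present the score mixes direct and indirect regulation. It is then nonzero for almost all tables, and it approximates the direct strength within the bound of Theorem \ref{thm:est}, but we do not claim more. Third, the constants in Theorem \ref{thm:est} are far too large for present expression data, and we report no experiments.

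Two questions remain. Can the logarithm in the condition on $h$ in Theorem \ref{thm:est} be removed, so that arbitrarily weak edges are detected uniformly over all hidden networks at a fixed sampling rate? And does Corollary \ref{cor:order}(ii) hold for graphs with cycles? Its analogue for the AR(1) model does, because $A$ and $A^{-1}$ are polynomials in each other.

\appendix
\section{Proofs}

We identify a function of $z$ with the corresponding diagonal matrix. For persistent genes we write
\[
\theta_k(\cdot\mid x)=(1-h)\,\delta_{x_k}+h\,\theta^*_k(\cdot\mid x),
\]
where $\theta_k^*$ is a table depending only on $k$ and its parents. So a step of the hidden genes can be performed as follows. Each gene is \emph{active} with probability $h$, independently of the others and of the state. Active genes are redrawn from $\theta^*$, and the others keep their value.

\subsection{Lemmas \ref{lem:factor} to \ref{lem:word} and proofs}

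\begin{Lem}\label{lem:factor}
Suppose there is no hidden path from $j$ to $i$, and let $(a,b,c)$ be a contrast. Then
\[
M_a=V_aF,\qquad M_b=V_bF,
\]
where $F$ updates a set $U$ of hidden genes and $V_a,V_b$ update the other hidden genes. The matrices $V_a$ and $V_b$ commute with every function of the hidden parents of $i$.
\end{Lem}

\begin{proof}
Let $U$ be the set of hidden genes from which $i$ can be reached by a directed path whose vertices, except $i$, are all hidden. The hidden parents of the genes of $U\cup\{i\}$ lie in $U$. By hypothesis, $j$ is not a parent of any gene of $U$.

A step of the hidden genes can be performed by first updating $H\setminus U$ and then $U$, because the genes of $U$ do not read $H\setminus U$. The second update is the same for $a$ and $b$, because these genes do not read $j$. This gives the factorization. The matrices $V_a,V_b$ leave $z_U$ unchanged, so they commute with functions of $z_U$.
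\end{proof}

\begin{Lem}\label{lem:block}
Let $m\ge72/h$. For $z\in\{0,1\}^m$ with $|z|$ ones, put $\Phi(z)=\lfloor|z|/24\rfloor\bmod2$. For every $z$ and every $s\in[0,3/4]$, the coordinates of $z$ can be switched independently, with probabilities at most $h$, so that $\Phi$ changes with probability exactly $s$.
\end{Lem}

\begin{proof}
Some value is taken by $m'\ge m/2$ coordinates. Switch each of these with probability $\pi$ and leave the others. Then $|z|$ moves in a fixed direction by a binomial amount with mean $m'\pi$.

The function $\Phi$ is constant on intervals of $24$ consecutive integers. The centre of the next interval in the chosen direction is at distance less than $36$ from $|z|$. Choose $\pi$ so that the mean equals this distance. Then $\pi\le72/m\le h$, and the variance is at most $36$. By Chebyshev's inequality, $|z|$ lands at distance less than $12$ from that centre with probability at least $3/4$, and then $\Phi$ changes. For $\pi=0$ it does not change. The intermediate value theorem concludes.
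\end{proof}

For the last lemma and for the proof of Theorem \ref{thm:est}, we work under Assumption \ref{ass:est} with $(d,h)$-persistent hidden genes. We \emph{rescale} $D_{aa'}$ and $T_{aa'}$ by dividing by $g$ for each observed gene that differs between $a$ and $a'$. The rescaled $D_{aa'}$ has entries in $[0,1]$, and $R_{a,K}=L_0\varphi_K(L_1)L_2\varphi_K(L_3)$. The entries of $D_{ab}D_{ba}$ and $D_{ac}D_{ca}$ are at least $\eta^2(1-g)^2\ge\kappa$.

Let $S_0$ be the set of hidden parents of $i$ and $j$, so that $|S_0|\le2d$. A \emph{step} is one of the matrices $M_a$, $V_a$, $F$. A \emph{word} is a product whose factors are functions of $z_{S_0}$, steps, or \emph{differences} $I-L$ with $L\in\{L_1,L_3,F\}$. Its \emph{length} is its number of steps, including those inside differences. If it has $m$ differences, its \emph{weight} is $(1-\kappa)^m$ times the product of the sup norms of its function factors.

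\begin{Lem}\label{lem:word}
Let $W$ be a word of weight $v$ and length $s$, with $sdh\le1/11$. Let $W^0$ be obtained from $W$ by replacing every step by the identity. Then
\[
\|W\one\|_\infty\le2v,\qquad\|W\one-W^0\one\|_\infty\le16\,sdh\,v .
\]
\end{Lem}

\begin{proof}
Draw an independent active set for each of the $s$ steps. Then $W$ is the expectation of the word $W'$ in which each step is replaced by the stochastic matrix that redraws its active genes.

Apply the factors of $W'$ to $\one$ from right to left. We keep a set $S$, initially $S_0$, outside which the current function does not depend on $z$. A \emph{hit} is an active gene that belongs to $S$ when its step is applied. After the step we add to $S$ the hidden parents of each hit. A step with no hit leaves the current function unchanged. So a difference with no hit multiplies it by a function with values in $[0,1-\kappa]$. Any difference has norm at most $2\le3(1-\kappa)$. If $\chi$ is the total number of hits, we get $\|W'\one\|_\infty\le3^\chi v$. Moreover $W'\one=W^0\one$ when $\chi=0$, and $\|W^0\one\|_\infty\le v$.

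After $k$ hits we have $|S|\le d(k+2)$. So, for $y\ge1$, the number $k'$ of hits after one more step satisfies
\[
\EE\big[y^{k'+2}\mid\text{earlier steps}\big]\le\psi(y)^{k+2},\qquad\psi(y)=y\,(1+h(y-1))^d .
\]
Iterating gives $\EE\,3^{\chi+2}\le(\psi^{\circ s}(3))^2$. For $1\le y\le4$ we have $\psi(y)\le ye^{3dh}$. Since $3e^{3/11}<4$, induction gives $\psi^{\circ s}(3)\le3e^{3sdh}$. Therefore
\[
\EE\,3^\chi\le e^{6sdh}\le1+8sdh\le2 .
\]
This proves the first bound. For the second, note that $3^\chi+1\le2(3^\chi-1)$ when $\chi\ge1$. So $\|W\one-W^0\one\|_\infty\le2v\,\EE(3^\chi-1)\le16\,sdh\,v$.
\end{proof}

\subsection{Proofs of Theorems \ref{thm:inv} to \ref{thm:est}}

\begin{proof}[Proof of Theorem \ref{thm:inv}]
The proof combines an exploration of ancestors, as in \cite{FFG}, with a comparison of sets differing by one site, in the spirit of \cite{Dobrushin}.

Fix $a$. For $S\subseteq H$, let $M^S$ be the transition matrix in which the genes of $S$ keep their value and the other hidden genes move as in $M_a$. Thus $M^\emptyset=M_a$ and $M^H=I$. Let $\mu$ be a row vector with $\mu M_a=0$, and put $w(S)=\|\mu M^S\|_1$. We have $w(\emptyset)=0$ and must show that $w(H)=0$.

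Fix $S$ and $k\in H\setminus S$, and draw the active genes of $H\setminus S$. Let $C$ be the smallest subset of $H\setminus S$ that contains $k$ and contains the parents in $H\setminus S$ of each of its active members. Let $A$ be the set of active members of $C$. The event that $(C,A)$ takes a given value depends only on the activity of the genes in that value of $C$.

On this event the step $M^S$ can be performed in two stages. First update the genes outside $S\cup C$. Their activities are still independent with probability $h$, so this stage is $M^{S\cup C}$. Then redraw the genes of $A$ simultaneously from $\theta^*$; call this stochastic matrix $J_A$. The result is correct because these genes and their hidden parents lie in $S\cup C$ and have not moved. Hence
\[
M^S=\EE\big[M^{S\cup C}J_A\big]=(1-h)M^{S\cup\{k\}}+\EE\big[M^{S\cup C}J_A;\ k\text{ active}\big].
\]
A stochastic matrix does not increase the $\ell^1$ norm of a row vector, so
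\begin{equation}\label{eq:rec}
(1-h)\,w(S\cup\{k\})\le w(S)+\EE\big[w(S\cup C);\ k\text{ active}\big].
\end{equation}

Put $r=1+1/d$, $u=hr^d$ and $\lambda=(1-h+u)/r$. The inequality
\begin{equation}\label{eq:lambda}
\lambda+u<1-h
\end{equation}
is equivalent to $(2d+1)hr^d<1-h$. It holds because $r^d<3$ and $h\le1/(6d+4)$. In particular $0<\lambda<1$.

Let $Z$ be the total size of a Galton--Watson tree in which an individual has $d$ children with probability $h$ and none otherwise. Let $Z_m$ count its first $m$ generations, and let $y_m=\EE\lambda^{-Z_m}$. Then $y_0=1$ and $y_{m+1}=(1-h+hy_m^d)/\lambda$. By induction $y_m\le r$, and so $\EE\lambda^{-Z}\le r$.

When $C$ is explored gene by gene, each new gene is active with probability $h$, independently of the past, and then adds at most $d$ genes. So, given that $k$ is active, $|C|-1$ is stochastically dominated by a sum of $d$ independent copies of $Z$. This gives
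\[
\EE\big[\lambda^{-(|C|-1)};\ k\text{ active}\big]\le hr^d=u .
\]
Let $w^*=\max_S\lambda^{|S|}w(S)$. Multiplying (\ref{eq:rec}) by $\lambda^{|S|+1}$, we obtain
\[
(1-h)\,\lambda^{|S|+1}w(S\cup\{k\})\le(\lambda+u)\,w^*.
\]
Every nonempty set has the form $S\cup\{k\}$, and $w(\emptyset)=0$. Thus $(1-h)w^*\le(\lambda+u)w^*$. By (\ref{eq:lambda}), $w^*=0$. In particular $\|\mu\|_1=w(H)=0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
(i) Fix a contrast and two networks. The direct sum of the matrices $L_1$ and $L_3$ of both networks is invertible. By the Cayley--Hamilton theorem, its inverse is a polynomial $\varphi$ in it. So $R_{abc}=L_0\varphi(L_1)L_2\varphi(L_3)$ in both networks, with the same $\varphi$.

Each $L_k$ is a product of matrices $T$ along a closed walk from $a$. Hence $R_{abc}^m$ is a linear combination of such products, with coefficients that depend only on $\varphi$ and $m$. By (\ref{eq:walk}), $\nu_aR_{abc}^m\one$ is the same linear combination of observed probabilities in both networks. The score is a linear combination of these numbers for $m=0,1,2$.

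(ii) Put $\Pi=M_aM_b^{-1}$. From $T_{aa'}=D_{aa'}M_a$ we get
\begin{equation}\label{eq:R}
R_{abc}=D_{aa}\,\Pi\,\big(D_{ba}^{-1}D_{bc}\big)\,\Pi^{-1}D_{ac}^{-1}.
\end{equation}
The states $a$ and $c$ differ only at $i$. So the middle factor is the function $\theta_i(c_i\mid b,z)/\theta_i(a_i\mid b,z)$, which depends only on the hidden parents of $i$. In Lemma \ref{lem:factor} the three factors are invertible, since $M_a$ and $M_b$ are. Thus $\Pi=V_aV_b^{-1}$, and this matrix commutes with the middle factor. Therefore
\[
R_{abc}=D_{aa}D_{ba}^{-1}D_{bc}D_{ac}^{-1}=\rho_{abc},
\]
and both identities follow.

(iii) The strictly positive tables on the given graph form an open convex set of full measure in the parameter space. On it, $\Theta_{ij}$ is a rational function of the tables; in the stationary case, note that the stationary law is unique, positive and rational in the tables. It is enough to find one point of this set at which Assumption \ref{ass:inv} holds and $\Theta_{ij}\ne0$. The tables at this point may ignore some of the permitted parents.

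Unless stated otherwise, let each observed gene be uniform at each step. Let each hidden gene keep its value with probability $1/2$ and be redrawn uniformly otherwise. If the edge $j\to i$ is permitted, let $\theta_i$ depend on $x_j$. Then (ii) gives $\Theta_{ij}=\gamma_{ij}>0$.

Otherwise take a hidden path $j=k_0\to k_1\to\dots\to k_m\to i$, and let $s_l$ be the indicator that gene $k_l$ equals $1$. For $1\le l\le m$, let gene $k_l$ keep its value with probability $1/2$, take the value $s_{l-1}$ with probability $1/4$, and be redrawn uniformly with probability $1/4$. Updating the hidden genes one at a time, with $k_m,\dots,k_1$ in this order, writes $M_a$ as a product of block diagonal matrices. Each block is $(I+E)/2$ with $E^2=E$, so $M_a$ is invertible.

Let $\theta_i(y\mid x)$ be proportional to $1$ for $y=x_i$ and to $1+\zeta s_m$ for $y\ne x_i$, where $\zeta>0$ is small. Then $D_{aa}=D_{ba}=D$ and $D_{ac}=D_{bc}=D(1+\zeta s_m)$, where $D$ is a positive constant times $I+O(\zeta)$. By (\ref{eq:R}),
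\[
R_{abc}-I=\zeta B+O(\zeta^2),\qquad B=\Pi s_m\Pi^{-1}-s_m .
\]
Now regard the $s_l$ as column vectors. We have $M_bs_l=s_l/2+s_{l-1}/4+\text{constant}$, where $s_0$ is the constant $1_{\{b_j=1\}}$. Solving this triangular system shows that $M_b^{-1}s_m$ is an affine combination of $s_1,\dots,s_m$, in which $s_1$ has coefficient $\alpha=2(-1/2)^{m-1}$. Since $\Pi\one=\one$,
\[
B\one=(M_a-M_b)M_b^{-1}s_m=\tau_{ab}\one,\qquad\tau_{ab}=\frac\alpha4\big(1_{\{a_j=1\}}-1_{\{b_j=1\}}\big).
\]
Thus $(R_{abc}-I)^2\one=\zeta^2\tau_{ab}^2\one+O(\zeta^3)$. For every $a$ there is a contrast with $\tau_{ab}\ne0$. Hence $\Theta_{ij}\ge\zeta^2\alpha^2/16-O(\zeta^3)$, uniformly in the law of $X_1$. This is positive for small $\zeta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:threshold}(ii)]
Let $m=\lceil d/2\rceil$, so that $m\ge72/h$. Take two blocks of $m$ hidden binary genes. Each hidden gene then has at most $2m-1\le d$ hidden parents. Let $Y_t$ and $Y'_t$ be the values of $\Phi$ on the two blocks.

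By Lemma \ref{lem:block}, we can choose switching probabilities at most $h$, as functions of the hidden state, with the following effect. In every state, $Y_{t+1}$ is a fair bit, and $Y'_{t+1}=Y_t$ with probability $3/4$. Let $X^j_{t+1}=Y_t$ with probability $3/4$, and let $X^i_{t+1}=Y'_t$ with probability $3/4$. Gene $j$ has no target, so the network is unregulated. Start it from any stationary law.

The four new bits are independent given the current state, and their laws depend only on $(Y_t,Y'_t)$. So $(Y,Y',X^j,X^i)$ is a stationary Markov chain, which we may extend to all $t\in\mathbb{Z}$. It is generated by independent fair bits $Y_t$ and independent copying errors. The pairs $(X^j_{t+1},X^i_{t+2})$ use disjoint sets of these variables for different $t$, and so are independent. In each pair the first bit is fair. The second differs from it by the sum modulo $2$ of three errors of probability $1/4$, and this sum is independent of the first bit. The two bits therefore agree with probability $(1+2^{-3})/2=9/16$.

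This is the stationary law of the two-gene network in which $X^j_t$ is a fresh fair bit and $X^i_{t+1}=X^j_t$ with probability $9/16$. That network is regulated.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:est}]
By the Markov property, on the event $X_{t_r}=(a,z)$,
\begin{equation}\label{eq:mean}
\EE[\xi_r\mid X_1,\dots,X_{t_r}]=\big((R_{a,K}-I)^2\one\big)(z).
\end{equation}
We compare this with $(\rho(a,z)-1)^2$. Fix $a$, use the rescaled matrices, and write $R_K=R_{a,K}$, $\varphi=\varphi_K$ and $E_L=(I-L)^K$. Then $L\varphi(L)=I-E_L$. The matrix $R_K$ is a sum of words of length at most $4K$ and total weight at most $\kappa^{-2}$.

\emph{Bias without a hidden path.} With Lemma \ref{lem:factor}, put $B_a=D_{aa}V_a$ and $B_b=D_{ba}V_b$. Put also $\omega_a=D_{ac}/D_{aa}$ and $\omega_b=D_{bc}/D_{ba}$. These two functions take values in $[\eta,4/3]$ and depend only on the hidden parents of $i$, so they commute with $B_a$ and $B_b$. We have
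\[
T_{aa}=B_aF,\quad T_{ba}=B_bF,\quad T_{ac}=\omega_aT_{aa},\quad T_{bc}=\omega_bT_{ba},\quad\rho=\omega_b/\omega_a .
\]
Let $\Omega=\varphi(F)\,\omega_bF$. Since $F\varphi(F)=I-E_F$,
\[
T_{bc}=T_{ba}\Omega+B_bE_F\,\omega_bF,\qquad T_{aa}\Omega=\rho\,T_{ac}-B_aE_F\,\omega_bF .
\]
Let $\Psi=T_{ca}\varphi(L_3)$, so that $R_K=T_{aa}\varphi(L_1)T_{ab}T_{bc}\Psi$ and $T_{ac}\Psi=I-E_{L_3}$. Substituting the two identities in turn gives $R_K=\rho+\Delta$, where
\[
\Delta=T_{aa}\varphi(L_1)T_{ab}B_bE_F\,\omega_bF\Psi-T_{aa}E_{L_1}\Omega\Psi-B_aE_F\,\omega_bF\Psi-\rho E_{L_3}.
\]
The functions $\omega_b$, $\rho$ and $|\rho-1|$ are at most $1/\kappa$. So each of the four terms is, up to sign, a sum of words of length at most $5K+1$ and total weight at most $\kappa^{-3}e^{-\kappa K}$. It follows that
\[
(R_K-I)^2-(\rho-I)^2=(R_K-I)\Delta+\Delta(\rho-I)
\]
is a signed sum of words of length at most $10K$ and total weight at most $12\kappa^{-5}e^{-\kappa K}$. Since $10Kdh\le1/11$, Lemma \ref{lem:word} applies. So (\ref{eq:mean}) is within $24\kappa^{-5}e^{-\kappa K}\le\eps/2$ of $(\rho-1)^2$.

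\emph{Bias in general.} The matrix $(R_K-I)^2$ is a signed sum of words of length at most $8K$ and total weight at most $4\kappa^{-4}$. By Lemma \ref{lem:word}, replacing all steps by the identity changes (\ref{eq:mean}) by at most $512\kappa^{-4}Kdh$. After this replacement all matrices are diagonal, and $R_K$ becomes $\rho(1-e_1)(1-e_3)$ with $0\le e_1,e_3\le e^{-\kappa K}$. The resulting value of (\ref{eq:mean}) is within $4\kappa^{-2}e^{-\kappa K}\le\eps/2$ of $(\rho-1)^2$.

\emph{Fluctuations.} Return to the unscaled matrices. The absolute values of the coefficients of $\varphi_K(s/g^2)$ sum to at most $2(2/g^2)^{K-1}$. Those of $R_{a,K}$ therefore sum to at most $4^Kg^{-4K}$. As $g\le1/4$,
\[
|\xi_r|\le(1+4^Kg^{-4K})^2\le g^{-11K}.
\]
The variable $\xi_r$ is determined by the trajectory up to time $t_r+8K$. So the differences between the $\xi_r$ and their conditional means (\ref{eq:mean}) are martingale increments, each with conditional range at most $2g^{-11K}$. By the Azuma--Hoeffding inequality, their average exceeds $\eps/2$ in absolute value with probability at most $2\exp(-N\eps^2g^{22K}/8)\le\delta$. Adding the bias gives both bounds.
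\end{proof}

\begin{thebibliography}{99}
\small
\bibitem{Allman} E. S. Allman, C. Matias and J. A. Rhodes. Identifiability of parameters in latent structure models with many observed variables. \emph{Ann. Statist.} 37, 2009.
\bibitem{Blackwell} D. Blackwell and L. Koopmans. On the identifiability problem for functions of finite Markov chains. \emph{Ann. Math. Statist.} 28, 1957.
\bibitem{BGS} G. Bresler, D. Gamarnik and D. Shah. Learning graphical models from the Glauber dynamics. \emph{IEEE Trans. Inform. Theory} 64, 2018.
\bibitem{Carroll} R. J. Carroll, X. Chen and Y. Hu. Identification and estimation of nonlinear models using two samples with nonclassical measurement errors. \emph{J. Nonparametr. Stat.} 22, 2010.
\bibitem{Chamberlain} G. Chamberlain. Heterogeneity, omitted variable bias, and duration dependence. In \emph{Longitudinal Analysis of Labor Market Data}, Cambridge University Press, 1985.
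\bibitem{Dobrushin} R. L. Dobrushin. Estimates of semi-invariants for the Ising model at low temperatures. \emph{Amer. Math. Soc. Transl. Ser. 2} 177, 1996.
\bibitem{Entner} D. Entner and P. O. Hoyer. On causal discovery from time series data using FCI. \emph{Probabilistic Graphical Models}, 2010.
\bibitem{FFG} R. Fern\'andez, P. A. Ferrari and N. L. Garcia. Loss network representation of Peierls contours. \emph{Ann. Probab.} 29, 2001.
\bibitem{GMM1} J. Gaitonde, A. Moitra and E. Mossel. Bypassing the noisy parity barrier: learning higher-order Markov random fields from dynamics. \emph{STOC}, 2025. arXiv:2409.05284.
\bibitem{GMM2} J. Gaitonde, A. Moitra and E. Mossel. Better models and algorithms for learning Ising models from dynamics. arXiv:2507.15173, 2025.
\bibitem{Geiger} P. Geiger, K. Zhang, B. Sch\"olkopf, M. Gong and D. Janzing. Causal inference by identification of vector autoregressive processes with hidden components. \emph{ICML}, 2015.
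\bibitem{Gerhardus} A. Gerhardus and J. Runge. High-recall causal discovery for autocorrelated time series with latent confounders. \emph{NeurIPS}, 2020.
\bibitem{Granger} C. W. J. Granger. Investigating causal relations by econometric models and cross-spectral methods. \emph{Econometrica} 37, 1969.
\bibitem{HuShum} Y. Hu and M. Shum. Nonparametric identification of dynamic models with unobserved state variables. \emph{J. Econometrics} 171, 2012.
\bibitem{Jalali} A. Jalali and S. Sanghavi. Learning the dependence graph of time series with latent factors. \emph{ICML}, 2012.
\bibitem{Lebre} S. L\`ebre. Inferring dynamic genetic networks with low order independencies. \emph{Stat. Appl. Genet. Mol. Biol.} 8, 2009. arXiv:0704.2551.
\bibitem{Malinsky} D. Malinsky and P. Spirtes. Causal structure learning from multivariate time series in settings with unmeasured confounding. \emph{ACM SIGKDD Workshop on Causal Discovery}, 2018.
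\bibitem{Miao} W. Miao, Z. Geng and E. J. Tchetgen Tchetgen. Identifying causal effects with proxy variables of an unmeasured confounder. \emph{Biometrika} 105, 2018.
\end{thebibliography}

\end{document}
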